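\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\def\P{{\mathbb P}}

\begin{document}
\title{Boolean functions on large odd alphabets: noise stability and correlation distillation without dictators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T_\epsilon$ be the $p$-ary symmetric noise operator on $(\Z/p\Z)^n$. For even $p$, a balanced dictator gives two players the best chance of extracting the same unbiased bit from noisy copies of a random string. For odd $p$ there is no balanced dictator. What takes its place? We answer this for all odd $p$ above an absolute constant, in every dimension and at every noise level: each player should use the first symbol that differs from the middle symbol. As $n\to\infty$, the optimal correlation tends to $p\rho/(p+1-\rho)$, where $\rho$ is the maximal correlation of the two copies. More generally, for all large $p$, the lexicographic function maximizes $\E(T_\epsilon f)^2$ at every noise level whenever the base-$p$ digits of $\E f$ after the first lie in $[2p/5,3p/5]$, and we describe all maximizers. Some restriction on the digits is necessary. For small odd $p$, we determine the limiting correlation only to within $1/(4p^2)$.
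\end{abstract}

\section{Introduction}

Let $p\geq2$ and $\epsilon\in[0,1-1/p]$. Consider the noise on $(\Z/p\Z)^n$ that independently replaces each coordinate, with probability $\epsilon$, by a uniformly chosen different symbol. We write $T_\epsilon$ for its noise operator and put
$$
\rho=\Big(1-\frac{p\epsilon}{p-1}\Big)^2,\qquad q=\frac{1+(p-1)\rho}{p^2}.
$$
Li and M\'edard \cite{LM21} asked which Boolean function of given mean maximizes $\E(T_\epsilon f)^\alpha$. For this noise, which they call type I, and for fixed $n$, they showed that a maximizer has least total influence when $\epsilon$ is small, and largest degree-1 Fourier weight when $\epsilon$ is close to $1-1/p$. If $p$ is even and $\alpha=2$, the dictator $\one_{\{x_1<p/2\}}$ is optimal among balanced functions at every noise level. If $p$ is odd, it does not exist. In this paper, we ask what replaces it, and we give the answer for all sufficiently large $p$.

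\textbf{Non-interactive correlation distillation (NICD)}. Two players receive independent noisy copies of a uniformly random string. Each must output an unbiased bit, possibly using private randomness, and they want the bits to agree \cite{MO05}. Witsenhausen \cite{Wit75} showed that the correlation of the bits is at most $\rho$, and that $\frac2\pi\arcsin\rho$ can be approached. Ghazi, Kamath and Sudan \cite{GKS16} gave an algorithm that approximates the optimum for any finite source. Chan, Mossel and Neeman \cite{CMN14} obtained bounds for extracting many common symbols over large alphabets. To our knowledge, the exact one-bit optimum was not known for any odd $p$.

A natural protocol for odd $p$ is rejection sampling in the manner of von Neumann. Find the first symbol different from $(p-1)/2$, and report whether it is smaller or larger; if there is none, toss a coin. We prove that for every sufficiently large odd $p$, every $n$ and every $0<\rho<1$, this protocol is optimal for two and for three players (Theorem \ref{thm:nicd}). Its correlation is
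$$
\frac{p\rho}{p+1-\rho}\,(1-q^n).
$$
Thus the optimum stays strictly below Witsenhausen's bound even as $n\to\infty$, and every additional symbol helps.

\textbf{Noise stability}. Apart from the final coin, the protocol is a lexicographic function. By Lindsey's theorem \cite{Lin64}, lexicographic functions minimize the total influence at every mean; see \cite{Lev15} for the role of Takagi functions in such problems. Exact results at positive noise are scarce. On the cube, Yu and Tan \cite{YT21} solved the case of mean $1/4$, building on \cite{FWY01}. The high noise limit is the average distance problem of Ahlswede and Katona \cite{AK77}, for which Hamming balls are asymptotically optimal on the cube at small means \cite{Yu25}. The closest work we know is \cite[Section 2.2]{TC26}, which also concerns the cube. It conjectures that at certain periodic densities, such as $1/3$, one set maximizes every cumulative Fourier weight, and hence the stability at every noise level. It also proves a sharp bound for the degree-1 weight.

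We prove optimality at every noise level when $p$ is large and the digits of the mean after the first lie in $[2p/5,3p/5]$ (Theorem \ref{thm:main}). This covers at least $(p/6)^n$ of the possible support sizes, including $(p^n\pm1)/2$ for odd $p$. On the other hand, for fixed $p$ and $0<\rho<1$, the lexicographic function is optimal for only an exponentially small proportion of the sizes (Proposition \ref{prop:word}).

\textbf{Integer-valued functions}. The proof enlarges the problem from Boolean to integer-valued functions. Integer-valued functions of a single coordinate can then be subtracted at no cost, and the problem becomes self-similar. We show that, after such a subtraction, a counterexample lives almost entirely on one slice $\{x_i=a\}$. This is a statement of Friedgut--Kalai--Naor type \cite{FKN02,ADFS04}. We then show that the part outside the slice can only do harm, and induct on $n$. Passing from approximate structure to an exact result in this way is a familiar scheme; see, for example, \cite{EKL18}.

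Section \ref{sec:noise} sets up the notation and proves two elementary lemmas. Section \ref{sec:main} contains the main theorem and its proof. We apply it to NICD in Section \ref{sec:nicd}, and show in Section \ref{sec:general} that it cannot hold for all means. Section \ref{sec:discussion} lists what remains open.

\section{Noise operator and lexicographic functions}\label{sec:noise}

We identify $\Z/p\Z$ with $\Omega=\{0,\dots,p-1\}$ and give $\Omega^n$ the uniform measure. Boolean functions take values in $\{0,1\}$. Let $f^{=k}$ be the part of the Fourier expansion of $f$ whose frequencies have exactly $k$ nonzero coordinates, and let $W_k(f)=\|f^{=k}\|_2^2$. The operator $T_\epsilon$ multiplies $f^{=k}$ by $\rho^{k/2}$. Two independent noisy copies $Y^1,Y^2$ of a uniform string have the following joint law: $Y^1$ is uniform, and $Y^2$ is obtained by keeping each coordinate with probability $\rho$ and resampling it otherwise. In particular, $\P(Y_1^1=Y_1^2=a)=q$ for each $a$. Note that $p^{-2}\leq q\leq p^{-1}$.

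The case $\rho=1$ is trivial, so we assume $0\leq\rho<1$. Put $r_0=r_1=0$ and $r_k=1+\rho+\dots+\rho^{k-2}$ for $k\geq2$. We define
$$
R(f)=\sum_{k}r_kW_k(f),\qquad Uf=\sum_{k\geq1}\rho^{k-1}f^{=k}.
$$
For a Boolean function $f$ of mean $\mu$,
\begin{equation}\label{eq:stab}
\E(T_\epsilon f)^2=\mu^2+\rho\mu(1-\mu)-\rho(1-\rho)R(f).
\end{equation}
At $\rho=0$ we have $R(f)=\mu(1-\mu)-W_1(f)$. So our task is to minimize $R$, and the case $\rho=0$ is the problem of the largest degree-1 weight.

We call $\Lambda(x)=\sum_i\Lambda_i(x_i)$, with $\Lambda_i:\Omega\to\Z$, an \emph{integer linear} function. Adding $\Lambda$ does not change $R$, and changes the mean by a multiple of $1/p$. Let $\tau(t)=\{t\}(1-\{t\})$, where $\{t\}$ is the fractional part. If $g$ is integer-valued and $m=\lfloor\E g\rfloor$, then
\begin{equation}\label{eq:var}
\Var(g)-\tau(\E g)=\E(g-m)(g-m-1)\geq0.
\end{equation}

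\begin{lem}\label{lem:slice}
Let $g$ be a function of $x_2,\dots,x_n$, and let $h$ vanish on $\{x_1=a\}$. Then
$$
R(\one_{\{x_1=a\}}g+h)=\frac{p-1}{p^2}\Var(g)+qR(g)+R(h)-\frac2p\E(h\,Ug).
$$
\end{lem}

\begin{proof}
Write $\one_{\{x_1=a\}}g^{=k}=\frac1pg^{=k}+(\one_{\{x_1=a\}}-\frac1p)g^{=k}$. The two terms have degrees $k$ and $k+1$. Hence
$$
R(\one_{\{x_1=a\}}g)=\frac1{p^2}\sum_k\big(r_k+(p-1)r_{k+1}\big)W_k(g),
$$
and the cross term equals $\frac2p\sum_k(r_k-r_{k+1})\E(hg^{=k})$. The terms with $k=0$ vanish. For $k\geq1$, use $r_{k+1}=1+\rho r_k=r_k+\rho^{k-1}$.
\end{proof}

When $p^n\mu$ is an integer, the \emph{lexicographic function} $\ell_\mu$ is the indicator of the first $p^n\mu$ points of $\Omega^n$ in lexicographic order. If $\mu<1$ and $d=\lfloor p\mu\rfloor$, then
$$
\ell_\mu(x)=\one_{\{x_1<d\}}+\one_{\{x_1=d\}}\ell_{\{p\mu\}}(x_2,\dots,x_n).
$$
By Lemma \ref{lem:slice}, $R(\ell_\mu)=\Theta(\mu)$, where $\Theta$ is the continuous function of Takagi type
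\begin{equation}\label{eq:theta}
\Theta(\mu)=\frac{p-1}{p^2}\sum_{j\geq1}q^{j-1}\tau(p^j\mu).
\end{equation}
Summing the geometric series gives
\begin{equation}\label{eq:half}
\Theta(\mu)\leq\frac{1}{4(p+1-\rho)}\leq\frac1{4p},
\end{equation}
with equality in the first inequality when $p$ is odd and $\mu=1/2$.

The first term of \eqref{eq:theta} is a lower bound in complete generality. For $p=2$, the next lemma contains the bound of Fu, Wei and Yeung \cite{FWY01}.

\begin{lem}\label{lem:first}
For every $p\geq2$ and every $f:\Omega^n\to\Z$,
$$
R(f)\geq\sum_{k\geq2}W_k(f)\geq\frac{p-1}{p^2}\tau(p\E f).
$$
\end{lem}

\begin{proof}
Let $\pi_1,\dots,\pi_n$ be independent uniform permutations of $\Omega$, and let
$$
\Sigma=\sum_{a\in\Omega}f(\pi_1(a),\dots,\pi_n(a)).
$$
This is an integer-valued random variable with mean $p\E f$. Two distinct summands have covariance $\sum_{k\geq1}(1-p)^{-k}W_k(f)$. By \eqref{eq:var},
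$$
\tau(p\E f)\leq\Var(\Sigma)=p\sum_{k\geq1}\big(1+(p-1)(1-p)^{-k}\big)W_k(f)\leq\frac{p^2}{p-1}\sum_{k\geq2}W_k(f).\qedhere
$$
\end{proof}

\section{Main results}\label{sec:main}

\begin{thm}\label{thm:main}
There is an absolute constant $p_0$ with the following property. Let $p\geq p_0$, let $1\leq m\leq n$, and let $\mu=0.d_1\dots d_m$ in base $p$, where
$$
2p/5\leq d_j\leq3p/5\qquad(2\leq j\leq m).
$$
Among Boolean functions on $\Omega^n$ of mean $\mu$, the function $\ell_\mu$ maximizes $W_1(f)$, and it maximizes $\E(T_\epsilon f)^2$ for every $\epsilon\in[0,1-1/p]$.

Suppose that $m\geq2$. For $W_1$, and for each $0<\epsilon<1-1/p$, the maximizers are exactly the Boolean functions of mean $\mu$ of the form
\begin{equation}\label{eq:form}
f=\Lambda+\one_{\{x_i=a\}}g,
\end{equation}
where $\Lambda$ is integer linear and $g$ is a Boolean function of the other $n-1$ coordinates that is a maximizer for the mean $\{p\mu\}$.
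\end{thm}

\begin{rmk}
For $m=1$, the maximizers are the Boolean functions of degree at most one, that is, those depending on one coordinate. By induction, the set of maximizers in Theorem \ref{thm:main} is the same for all $0<\epsilon<1-1/p$. It is not a single isometry class. For $n=2$ and odd $p$, take $(p-1)/2$ full rows. One may add $(p-1)/2$ points from one more row, as $\ell_\mu$ does, or from one column.
\end{rmk}

In the rest of this section, $p$ is larger than a suitable absolute constant, and all constants in $O(\cdot)$ are absolute. In particular, nothing depends on $n$ or $\rho$.

The induction needs a lower bound valid at every mean, so we truncate $\Theta$. Let $\lambda=\lceil3p/8\rceil/p$ and $I=[\lambda,1-\lambda]+\Z$. Let $\tilde\tau$ be the 1-periodic function that equals $\tau$ on $I$ and equals $(1-\lambda)|t|$ for $|t|\leq\lambda$. Then $\tilde\tau\leq\tau$. Moreover, $|\tilde\tau'|\leq1/4$ on $I$ and $|\tilde\tau'|\leq5/8$ elsewhere. Define
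\begin{equation}\label{eq:psi}
\Psi(\mu)=\frac{p-1}{p^2}\sum_{j\geq1}q^{j-1}\tilde\tau(p^j\mu)\prod_{i=1}^{j-1}\one_I(p^i\mu).
\end{equation}
Every term is continuous, because the product can jump only where $p^j\mu\in\Z$. The function $\Psi$ is even, has period $1/p$, and satisfies $0\leq\Psi\leq\Theta$ and
\begin{equation}\label{eq:rec}
\Psi(\mu)\leq\frac{p-1}{p^2}\tau(p\mu)+q\,\one_I(p\mu)\Psi(p\mu).
\end{equation}
We put $\Delta(f)=R(f)-\Psi(\E f)$. This quantity is unchanged when we negate $f$ or add an integer linear function.

\begin{thm}\label{thm:int}
Let $p\geq p_0$. Then $\Delta(f)\geq0$ for every $n\geq1$, every $0\leq\rho<1$ and every $f:\Omega^n\to\Z$. If $\Delta(f)=0$ and $p\E f\in I$, then $f$ has the form \eqref{eq:form}, with $\Lambda$ integer linear and $g$ a Boolean function of the other coordinates satisfying $\Delta(g)=0$.
\end{thm}

We need four lemmas. The first locates the slice. We will use repeatedly that $|F|\leq|F|^{4/3}\leq F^2$ for integer-valued $F$.

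\begin{lem}\label{lem:structure}
Let $f:\Omega^n\to\Z$ satisfy $p\E f\in I$ and $\Delta(f)\leq0$. Then there are an integer linear $\Lambda$, a coordinate $i$ and a symbol $a$ such that $F=f-\Lambda$ satisfies
$$
\big|\E[F\mid x_i=a]\big|\leq\frac12,\qquad \E\big(F^2\one_{\{x_i\neq a\}}\big)=O(p^{-11/10}).
$$
\end{lem}

\begin{proof}
Let $t=\{p\E f\}\in[3/8,5/8]$ and $\eta=\sum_{k\geq2}W_k(f)$. By \eqref{eq:rec} and \eqref{eq:half},
\begin{equation}\label{eq:eta}
\eta\leq R(f)\leq\Psi(\E f)\leq\frac{\tau(t)}p+\frac1{p^2}\leq\frac1p.
\end{equation}

\emph{Step 1: choosing $\Lambda$.} Write $L=f^{=0}+f^{=1}=\E f+\sum_i\phi_i(x_i)$, and let $z_i=|\E\exp(2\pi\sqrt{-1}\,\phi_i)|$. Since $f$ is integer-valued,
$$
\prod_iz_i\geq\E\cos(2\pi L)=\E\cos(2\pi(f-L))\geq1-2\pi^2\eta.
$$
Hence $\sum_i(1-z_i)\leq-\log\prod_iz_i=O(1/p)$. Choose $\gamma_i$ with $z_i=\E\cos(2\pi(\phi_i-\gamma_i))$, and let $\Lambda_i$ be the integer nearest to $\phi_i-\gamma_i$. Since $1-\cos(2\pi y)\geq8y^2$ for $|y|\leq1/2$,
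$$
\Var\Big(f-\sum_i\Lambda_i\Big)=\eta+\sum_i\Var(\phi_i-\Lambda_i)\leq\eta+\frac18\sum_i(1-z_i)=O(1/p).
$$
By \eqref{eq:var}, the mean of $f-\sum_i\Lambda_i$ is within $O(1/p)$ of an integer. So some integer linear $\Lambda$ has $\|f-\Lambda\|_2^2=O(1/p)$.

Now take $\Lambda$ to minimize this norm, and put
$$
F=f-\Lambda,\qquad v=\|F\|_2^2,\qquad c_{ia}=\E[F\mid x_i=a],\qquad c=\max_{i,a}|c_{ia}|.
$$
Then $|\E F|\leq\E|F|\leq v=O(1/p)$. Comparing $F$ with $F\pm\one_{\{x_i=a\}}$ gives $c\leq1/2$.

\emph{Step 2: the degree-1 weight.} We claim that
\begin{equation}\label{eq:w1}
W_1(F)\leq cv+O(p^{-11/10}).
\end{equation}
Let $b_{ia}=c_{ia}-\E F$, so that $W_1(F)=\frac1p\sum_{i,a}b_{ia}^2\leq v$. Call $(i,a)$ \emph{large} if $|b_{ia}|>p^{-1/5}$, and \emph{small} otherwise. There are $M=O(p^{2/5})$ large pairs. Let $N(x)$ count the large pairs with $x_i=a$. Then $\E(N-1)_+^2\leq\E N(N-1)\leq M^2/p^2$, and therefore
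$$
\frac1p\sum_{\rm large}|c_{ia}|\leq\E(|F|N)\leq v+\sqrt v\,\frac Mp=v+O(p^{-11/10}).
$$
Since $b_{ia}^2\leq c|c_{ia}|+O(1/p)$, the large pairs contribute at most $cv+O(p^{-11/10})$ to $W_1(F)$.

The small pairs contribute $\E(FL')$, where $L'=\sum_{\rm small}b_{ia}(\one_{\{x_i=a\}}-1/p)$. Grouped by $i$, this is a sum of independent centered variables, each bounded by $2p^{-1/5}$, with total variance at most $v$. Hence $\E(L')^4\leq3v^2+4p^{-2/5}v=O(p^{-7/5})$. H\"older's inequality gives
$$
\E(FL')\leq v^{3/4}\|L'\|_4=O(p^{-3/4-7/20})=O(p^{-11/10}).
$$
This proves \eqref{eq:w1}.

\emph{Step 3: conclusion.} We have $W_1(F)=v-(\E F)^2-\eta$. Put $s=\min(t,1-t)\in[3/8,1/2]$. Then \eqref{eq:eta} and \eqref{eq:w1} give
\begin{equation}\label{eq:pv}
pv(1-c)\leq s(1-s)+O(p^{-1/10}).
\end{equation}
Since $p\E F\equiv t\pmod1$, we have $pv\geq|p\E F|\geq s$. So \eqref{eq:pv} implies $c\geq s-O(p^{-1/10})$. As $\tau$ is increasing and 1-Lipschitz on $[0,1/2]$, it follows that $s(1-s)\leq c(1-c)+O(p^{-1/10})$. Using \eqref{eq:pv} again, we obtain $pv\leq c+O(p^{-1/10})$. Finally, a pair with $|c_{ia}|=c$ satisfies $\E(F^2\one_{\{x_i=a\}})\geq c/p$.
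\end{proof}

The part outside the slice changes the mean. The next two lemmas show that it adds more to $R$ than it can add to $\Psi$.

\begin{lem}\label{lem:modulus}
For every integer $J\geq2$ and all real $\mu,\mu'$,
$$
|\Psi(\mu)-\Psi(\mu')|\leq\frac78r_J|\mu-\mu'|+p^{-J-1}.
$$
In particular, $\Psi$ is 2-Lipschitz when $\rho\leq1/2$.
\end{lem}

\begin{proof}
The terms of \eqref{eq:psi} with $j>J$ have a sum between $0$ and $q^J/(4p)\leq p^{-J-1}$. Where the $j$-th term is nonzero, its slope is $\frac{p-1}p(pq)^{j-1}\tilde\tau'(p^j\mu)$. Among the nonzero terms with $j\leq J$, all but the last have $p^j\mu\in I$. Since $1-pq=\frac{p-1}p(1-\rho)$ and $\rho\leq pq\leq1$, the sum of the first $J$ terms has slope at most
$$
\frac14\cdot\frac{p-1}p\sum_{i=0}^{J-2}(pq)^i+\frac58=\frac14\cdot\frac{1-(pq)^{J-1}}{1-\rho}+\frac58\leq\frac14r_J+\frac58\leq\frac78r_J
$$
in absolute value, almost everywhere. For $\rho\leq1/2$ we have $r_J\leq2$, and we let $J\to\infty$.
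\end{proof}

We use the following hypercontractive inequality. With $\theta^{-2}=\sqrt p+2$,
\begin{equation}\label{eq:hyper}
\sum_k\theta^{2k}W_k(h)\leq\|h\|_{4/3}^2.
\end{equation}
By duality and tensorization \cite[Chapter 10]{OD14}, it suffices to check that $\E(b+\theta z)^4\leq(b^2+\sigma^2)^2$ for real $b$ and centered $z:\Omega\to\mathbb R$ of variance $\sigma^2$. Expanding and using $|z|\leq\sqrt p\,\sigma$ reduces this to $4\theta^6p\leq(2-6\theta^2)(1-\theta^4p)$, which reads $4p\leq8(p-1)$.

\begin{lem}\label{lem:small}
Let $h:\Omega^n\to\Z$ satisfy $\|h\|_2^2\leq p^{-21/20}$. Then $R(h)\geq0.99\|h\|_2^2$, and for every $\mu$,
$$
|\Psi(\mu+\E h)-\Psi(\mu)|\leq0.9R(h).
$$
\end{lem}

\begin{proof}
We may assume that $\delta=\|h\|_2^2>0$. Let $J$ be the least integer with $J\geq2$ and $\delta\geq p^{-J-1/2}$, and put $m=J-1$. Then $\delta\leq p^{-m-1/20}$, by hypothesis if $J=2$ and by minimality otherwise. Let $k=\lfloor m/\sqrt p\rfloor$ and $d=m-k$. By \eqref{eq:hyper},
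$$
\sum_{j\leq d}W_j(h)\leq(\sqrt p+2)^d\delta^{3/2}\leq\Big(1+\frac2{\sqrt p}\Big)^mp^{-k/2-1/40}\delta\leq e^{2k+2}p^{-k/2-1/40}\delta\leq e^2p^{-1/40}\delta.
$$
The powers of $\rho$ are nonincreasing, so $r_{d+1}\geq\frac dmr_{m+1}\geq(1-p^{-1/2})r_J$. Thus, for large $p$,
$$
R(h)\geq r_{d+1}\sum_{j>d}W_j(h)\geq0.99\,r_J\delta.
$$
Since $|\E h|\leq\delta$, Lemma \ref{lem:modulus} bounds the change in $\Psi$ by $(\frac78r_J+p^{-1/2})\delta\leq0.89\,r_J\delta$. Both claims follow.
\end{proof}

It remains to control the cross term in Lemma \ref{lem:slice}. At high noise, $Ug$ has no dimension-free uniform bound, even for Boolean $g$. We show that if $Ug$ is often large, then $g$ can be improved within the class of integer-valued functions.

\begin{lem}\label{lem:tail}
Assume that $\Delta\geq0$ for all integer-valued functions on $\Omega^{n-1}$. Let $g$ be such a function, with $0\leq\E g\leq1/2$. Put $\Gamma=\Var(g)-\tau(\E g)$ and $K=p/50$. Then
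$$
\E(|Ug|-K)_+^2\leq3\Gamma+\frac{\Delta(g)}{50}.
$$
\end{lem}

\begin{proof}
Let $g_0=\one_{\{g\geq1\}}$, $u=Ug_0$ and $w=(|u|-K)_+$. By \eqref{eq:var}, $\|g-g_0\|_2^2\leq\E g(g-1)=\Gamma$. Since $U$ is a contraction on $L^2$,
\begin{equation}\label{eq:reduce}
\E(|Ug|-K)_+^2\leq2\Gamma+2\E w^2.
\end{equation}
Fix $x$, and form $Y$ by keeping each coordinate of $x$ with probability $\rho$ and resampling it otherwise. Then $\rho u(x)=\E g_0(Y)-\E g_0$. If $\rho\geq1/2$, this gives $|u|\leq2$ and $w=0$, and we are done. Assume that $\rho<1/2$, and let $\beta=\P(|u|>K)$.

We first show that $\E w^2\leq2p\beta$. The function $m_i(b)=\E[g_0(Y)\mid Y_i=b]$ does not depend on $x_i$, and
$$
\E g_0(Y)=\rho\,m_i(x_i)+\frac{1-\rho}p\sum_bm_i(b).
$$
So changing $x_i$ to $b$ changes $u$ by $m_i(b)-m_i(x_i)$. This also holds for $\rho=0$, where $u=g_0^{=1}$. Let $\omega_i(x)=\max m_i-\min m_i$. Each value of $Y_i$ has probability at least $1/(2p)$, so $\Var(m_i(Y_i))\geq\omega_i(x)^2/(4p)$. The $Y_i$ are independent, so Bessel's inequality gives $\sum_i\Var(m_i(Y_i))\leq\Var(g_0(Y))\leq1/4$. Hence $\sum_i\omega_i(x)^2\leq p$ for every $x$.

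Let $X$ be uniform, and let $X^{(i)}$ be $X$ with its $i$-th coordinate resampled. The Efron--Stein inequality \cite[Theorem 3.1]{BLM13} gives
$$
\Var(w)\leq\sum_i\E\big(w(X)-w(X^{(i)})\big)_+^2\leq\E\Big(\one_{\{|u|>K\}}\sum_i\omega_i^2\Big)\leq p\beta.
$$
Also $(\E w)^2\leq\beta\E w^2$ and $\beta\leq K^{-2}\leq1/2$. Therefore $\E w^2\leq2p\beta$.

We next show that
\begin{equation}\label{eq:beta}
\beta=O(p^{-2})\,(\Gamma+\Delta(g)).
\end{equation}
This is clear if $\Gamma\geq K^2\beta/16$, so assume the opposite. The operator $Af=f-\E f-Uf$ is a self-adjoint contraction on $L^2$, and $R(f)=\E(fAf)/(1-\rho)$. Let $\sigma=\mathrm{sgn}(u)\one_{\{|u|>K\}}$. Then
$$
\E(\sigma Ag)=\E(\sigma Ag_0)+\E\big(\sigma A(g-g_0)\big)\leq(1-K)\beta+\sqrt{\Gamma\beta}\leq-K\beta/2.
$$
With $M=\lfloor K/2\rfloor$, this gives
$$
R(g+M\sigma)-R(g)\leq\frac{-MK\beta+M^2\beta}{1-\rho}\leq-\frac{MK\beta}2.
$$
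The mean changes by at most $M\beta$, and $\Psi$ is 2-Lipschitz. Applying the hypothesis to the integer-valued function $g+M\sigma$, we get
$$
0\leq\Delta(g+M\sigma)\leq\Delta(g)-M\beta(K/2-2).
$$
This proves \eqref{eq:beta}. So $\E w^2=O(1/p)(\Gamma+\Delta(g))$, and the lemma follows from \eqref{eq:reduce}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:int}]
We use induction on $n$. If $p\E f\notin I$, then $\Delta(f)\geq0$ by Lemma \ref{lem:first} and \eqref{eq:rec}. This includes the case $n=1$. Suppose now that $p\E f\in I$ and $\Delta(f)\leq0$. By Lemma \ref{lem:structure}, after relabelling the coordinates and possibly negating $f$, we can write
$$
f=\Lambda+\one_{\{x_1=a\}}g+h.
$$
Here $g$ is an integer-valued function of $x_2,\dots,x_n$ with $0\leq\E g\leq1/2$, and $h$ is integer-valued, vanishes on $\{x_1=a\}$, and has $\|h\|_2^2\leq p^{-21/20}$.

By periodicity, Lemma \ref{lem:small} and \eqref{eq:rec},
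$$
\Psi(\E f)=\Psi\Big(\frac{\E g}p+\E h\Big)\leq\frac{p-1}{p^2}\tau(\E g)+q\Psi(\E g)+0.9R(h).
$$
Let $\Gamma$ and $K$ be as in Lemma \ref{lem:tail}. Subtracting the last bound from the identity of Lemma \ref{lem:slice} yields
$$
\Delta(f)\geq\frac{p-1}{p^2}\Gamma+q\Delta(g)+0.099\|h\|_2^2-\frac2p\E|h\,Ug|.
$$
Since $|h|\leq h^2$, we have the pointwise bound
$$
\frac2p|h\,Ug|\leq0.04|h|+\frac2p|h|(|Ug|-K)_+\leq0.08h^2+\frac{25}{p^2}(|Ug|-K)_+^2.
$$
The induction hypothesis gives $\Delta(g)\geq0$ and allows us to apply Lemma \ref{lem:tail}. As $q\geq p^{-2}$, we conclude that
$$
\Delta(f)\geq0.01\|h\|_2^2+\frac{p-76}{p^2}\,\Gamma+\frac{\Delta(g)}{2p^2}.
$$
All three terms are nonnegative. Hence $\Delta(f)=0$, $h=0$, $\Gamma=0$ and $\Delta(g)=0$. By \eqref{eq:var}, $g$ is Boolean. If we negated $f$, we recover the form \eqref{eq:form} from the identity $-\one_{\{x_1=a\}}g=\one_{\{x_1=a\}}(1-g)-\one_{\{x_1=a\}}$, noting that $\Delta(1-g)=\Delta(g)$.
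\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $1\leq j<m$, we have $\{p^j\mu\}\in[2/5,3/5+1/p]\subset I$. For $j\geq m$, the number $p^j\mu$ is an integer. Hence $\Psi(\mu)=\Theta(\mu)=R(\ell_\mu)$. By Theorem \ref{thm:int}, $\ell_\mu$ minimizes $R$ for every $0\leq\rho<1$. The first assertion follows from \eqref{eq:stab} and the case $\rho=0$.

Let $m\geq2$. The maximizers are the Boolean functions of mean $\mu$ with $\Delta(f)=0$. By Theorem \ref{thm:int}, they have the form \eqref{eq:form} with $\Delta(g)=0$, and comparing means modulo $1/p$ gives $\E g=\{p\mu\}$. This mean again satisfies the digit condition, so $g$ is a maximizer. Conversely, Lemma \ref{lem:slice} shows that every function of the stated form has $R(f)=\Theta(\mu)$.
\end{proof}

\section{Correlation distillation over an odd alphabet}\label{sec:nicd}

The players receive independent noisy copies of a uniform string in $\Omega^n$. They may use different functions and private randomness, but each output bit must be unbiased.

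\begin{thm}\label{thm:nicd}
Let $p\geq p_0$ be odd, let $n\geq1$, and let $0<\rho<1$. Put
$$
S=\frac{p\rho}{p+1-\rho},\qquad S_n=S(1-q^n).
$$
The largest possible agreement probability is $(1+S_n)/2$ for two players and $(1+3S_n)/4$ for three players. Both values are attained when each player compares with $(p-1)/2$ the first symbol that differs from it, and tosses a fair coin if there is none.
\end{thm}

\begin{proof}
A strategy is a function $f:\Omega^n\to[0,1]$ of mean $1/2$, giving the probability of the output 1. Encode the outputs as signs $B_i$. Two players agree with probability $(1+\E B_1B_2)/2$, and three agree with probability $(1+\sum_{i<j}\E B_iB_j)/4$. Moreover, $\E B_iB_j=4\,\mathrm{Cov}(T_\epsilon f_i,T_\epsilon f_j)$ for $i\neq j$. By the Cauchy--Schwarz inequality, it suffices to prove that
\begin{equation}\label{eq:goal}
4\Var(T_\epsilon f)\leq S_n,
\end{equation}
with equality for the stated protocol.

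The left side is convex in $f$, so we may assume that $f$ is a vertex of the polytope of strategies. Since $p^n$ is odd, this means that $f=f_0+\frac12\one_{\{z\}}$, where $f_0$ is Boolean, has $(p^n-1)/2$ ones, and vanishes at $z$. Let $\ell^{(m)}$ be the lexicographic function on $\Omega^m$ with $(p^m-1)/2$ ones. By \eqref{eq:stab}, \eqref{eq:half} and the continuity of $\Theta$,
$$
\lim_{m\to\infty}4\Var(T_\epsilon\ell^{(m)})=\rho-\frac{\rho(1-\rho)}{p+1-\rho}=S.
$$
We replace the coin at $z$ by $\ell^{(m)}$ applied to $m$ new coordinates:
$$
F_m(x,y)=f_0(x)+\one_{\{z\}}(x)\,\ell^{(m)}(y).
$$
This Boolean function has $(p^{n+m}-1)/2$ ones, so every digit of its mean is $(p-1)/2$. Theorem \ref{thm:main} gives $\Var(T_\epsilon F_m)\leq\Var(T_\epsilon\ell^{(n+m)})$. On the other hand, $\|T_\epsilon\one_{\{z\}}\|_2^2=q^n$, and orthogonality gives
$$
\Var(T_\epsilon F_m)=\Var\big(T_\epsilon(f_0+(\E\ell^{(m)})\one_{\{z\}})\big)+q^n\Var(T_\epsilon\ell^{(m)}).
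$$
Letting $m\to\infty$, we obtain $4\Var(T_\epsilon f)+q^nS\leq S$, which is \eqref{eq:goal}. For the stated protocol, $F_m=\ell^{(n+m)}$, so equality holds.
\end{proof}

\begin{rmk}\label{rmk:small}
The protocol achieves the correlation $S_n$ for every odd $p\geq3$. If we use Lemma \ref{lem:first} in place of Theorem \ref{thm:main}, the same proof shows that, for every odd $p\geq3$ and every $n$, no protocol has correlation above
$$
\rho-\frac{p-1}{p^2}\rho(1-\rho)=S+\frac{\rho(1-\rho)(1+(p-1)\rho)}{p^2(p+1-\rho)}\leq S+\frac1{4p^2}.
$$
\end{rmk}

\section{General means}\label{sec:general}

Theorem \ref{thm:main} might suggest that lexicographic functions are optimal at every mean once $p$ is large. They are not. Small Hamming balls are well known to be strong competitors (see \cite[Section 3]{LM21} for the cube), and Lemma \ref{lem:slice} carries their advantage to most means.

\begin{prop}\label{prop:word}
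Let $p\geq2$ and $0<\rho<1$. There is a finite word $\mathbf w$ of base-$p$ digits with the following property. If $\mu=0.d_1\dots d_n$ and $\mathbf w$ occurs as a block of $d_1\dots d_n$, then $\ell_\mu$ does not maximize $\E(T_\epsilon f)^2$ among Boolean functions on $\Omega^n$ of mean $\mu$. In particular, the proportion of support sizes for which the lexicographic function is optimal decays exponentially in $n$.
\end{prop}

\begin{proof}
Let $\kappa=pq\in(1/p,1)$ be the probability that $Y^1$ and $Y^2$ agree in a given coordinate. Let $B\subseteq\Omega^{k+1}$ be the set of points with at most one nonzero coordinate. Its measure $\mu_0$ is at most $(k+1)p^{-k}$. Given $Y^1\in B$, select $k$ of its zero coordinates. If exactly one of them changes and the remaining coordinate of $Y^2$ is zero, then $Y^2\in B$. Hence
$$
\P(Y^2\in B\mid Y^1\in B)\geq k\kappa^{k-1}(1-\kappa)\frac{1-\rho}p.
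$$
The first $\lfloor k-\log_p(k+1)\rfloor$ coordinates vanish on the lexicographic set of measure $\mu_0$. So the corresponding probability for that set is at most $\kappa^{k-1}(k+1)^{\log_p(1/\kappa)}$. Since $\log_p(1/\kappa)<1$, we can fix $k$ so large that $B$ is more stable. By \eqref{eq:stab}, $R(\one_B)<\Theta(\mu_0)$.

Let $\mathbf w$ consist of the first $m$ digits of $\mu_0$, padded with zeros, where $m\geq k+1$. If $d_1\dots d_n$ begins with $\mathbf w$, then $0\leq\mu-\mu_0<p^{-m}$. Regard $B$ as a subset of $\Omega^n$, and add points to it to get a Boolean function $f$ of mean $\mu$. We have $|\sqrt{R(f)}-\sqrt{R(\one_B)}|\leq(p^{-m}/(1-\rho))^{1/2}$, and $\Theta$ is continuous. So if $m$ is fixed large enough, then $R(f)<\Theta(\mu)$ for all such $\mu$.

Finally, suppose that $f$ is Boolean with mean $\mu$ and $R(f)<\Theta(\mu)$. For a new coordinate $x_0$ and any digit $d$, the Boolean function $\one_{\{x_0<d\}}+\one_{\{x_0=d\}}f$ has mean $(d+\mu)/p$. By Lemma \ref{lem:slice}, its value of $R$ is less than $\Theta((d+\mu)/p)$. Thus arbitrary digits may precede $\mathbf w$. The proportion of strings avoiding $\mathbf w$ is at most $(1-p^{-m})^{\lfloor n/m\rfloor}$.
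\end{proof}

\section{Discussion}\label{sec:discussion}

For large odd alphabets, we have found the optimal protocol for two and three players in every dimension and at every noise level. The constant $p_0$ is effective but very large, and we have not tried to optimize it. We do not know whether Theorem \ref{thm:nicd} holds for all odd $p$, and in particular for $p=3$, where we have only Remark \ref{rmk:small}. One coincidence hints at a more direct argument. If the joint law of a pair of symbols is proportional to $1+\gamma\one_{\{a=b\}}$, then $\rho=\gamma/(p+\gamma)$ and $S=\gamma/(p+1+\gamma)$. This is the correlation of a balanced dictator on $p+1$ symbols with the same $\gamma$.

Our argument uses that $R$ is a quadratic form, so it does not treat $\E(T_\epsilon f)^\alpha$ for $\alpha\neq2$. Now that the Courtade--Kumar conjecture has been proved on the cube \cite{CG26,KT26}, it is natural to ask whether lexicographic functions are also the most informative nearly balanced functions on odd alphabets.

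\end{document}
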